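# ON THE ALMOST EVERYWHERE CONVERGENCE OF SMOOTHING SPLINES WITH ARBITRARY RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

Univariate smoothing splines of order $k$ are studied under an arbitrary design distribution $\mu$ on $[0,1]$. The question is whether they converge to the regression function at $\mu$-almost every point.

It is shown that the supremum of the smoothing spline over all smoothing parameters is bounded in $L_2(\mu)$, with a constant that depends only on $k$. As a consequence, if $EY^2<\infty$, the estimate converges almost surely at $\mu$-almost every point for every choice of smoothing parameters $\lambda_n\to0$ with $\lambda_n\ge(\log n)^2/n$. The choice may depend on the data and on the point. For $k\ge2$, finiteness of all moments of order less than two does not suffice. For bounded data, a regression function in the Sobolev space of order $k$ and $\lambda_n$ of order $n^{-2k/(2k+1)}$, the truncated estimate attains the optimal global rate $n^{-2k/(2k+1)}$ at $\mu$-almost every point.

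*AMS subject classifications.* Primary 62G08; secondary 62G20, 42B25.

*Key words and phrases.* Smoothing splines, maximal inequality, universal pointwise consistency, rate of convergence.

## 1 Introduction

**1.1 Scope of this article.** Kohler (2000) derives the optimal global rate of convergence for adaptive smoothing splines without regularity assumptions on the design. He uses the $L_2$ error rather than the pointwise error, partly because the former can be analyzed in this generality. We ask whether the same estimates also converge at individual points, whatever the design may be.

**1.2 Nonparametric regression with random design.** Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. with $X\in[0,1]$ and $E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=E(Y|X=x)$ for the regression function. The measure $\mu$ may have discrete, singular and absolutely continuous parts. Since $m$ is determined only up to $\mu$-null sets, the natural pointwise requirement on estimates $m_n$ is

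$$m_n(x)\to m(x)\quad a.s.\quad\text{for }\mu\text{-almost all }x.\tag{1}$$

**1.3 Local averaging estimates.** For kernel and nearest neighbor estimates, convergence at almost every point under an arbitrary design goes back to Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). Algoet and Györfi (1999) and Walk (2001) obtain (1) for suitable local averaging estimates assuming only $E|Y|<\infty$. These results rest on the differentiation theorem for arbitrary measures, which applies because the weights are nonnegative and local.

**1.4 Smoothing splines.** The known results for arbitrary designs concern the $L_2$ error; see Kohler and Krzyżak (2001) and Györfi et al. (2002). The pointwise theory compares the spline with a kernel estimate and requires a regular design, typically a density bounded away from zero and infinity. See Silverman (1984), Nychka (1995), Eggermont and LaRiccia (2006) and Shang and Cheng (2013). For $k\ge2$ and general $\mu$ the weights change sign, and the sum of their absolute values can be arbitrarily large.

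**1.5 Maximal inequalities.** The noiseless part of the problem is a question about almost everywhere summability of an orthogonal series. Hilbert space arguments alone cannot settle it. A quadratic penalty with rapidly growing eigenvalues imitates the partial sums of an arbitrary orthonormal expansion, and these can diverge almost everywhere by Menshov's theorem (see Kashin and Saakyan (1989)).

For $k=1$ the smoothing operators are Markov operators, and Stein's (1961) maximal theorem applies. Passenbrunner and Shadrin (2014) prove almost everywhere convergence of orthogonal spline projections for Lebesgue measure. For arbitrary measures, the closest results we know are the matrix weighted Carleson embedding theorem of Culiuc and Treil (2019) and the resulting Doob inequality of Petermichl, Pott and Reguera (2019). They cover piecewise polynomial projections on nested partitions, where the problem splits into independent problems of bounded dimension. A smoothing spline does not split in this way.

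**1.6 Main results in this article.** Let $S_\lambda f$ be the smoothing spline of $f$ with respect to $\mu$. We show

$$\int\sup_{\lambda>0}|S_\lambda f|^2\,d\mu\le C_k\int f^2\,d\mu$$

for every $k$ and every $\mu$. From this we deduce (1) whenever $EY^2<\infty$, $\lambda_n\to0$ and $\lambda_n\ge(\log n)^2/n$. For bounded data this includes Kohler's adaptive estimate. For $k\ge2$ the second moment cannot be replaced by any lower one, in contrast to Section 1.3. Finally, for bounded data and Sobolev smoothness $k$, a suitably tuned truncated spline attains the optimal global rate at almost every point.

**1.7 What is new in this article?** To our knowledge, both the maximal inequality and the pointwise consistency for arbitrary designs and nonsmooth $m$ are new for $k\ge2$.

One idea is borrowed. We perturb the weight by a parameter, telescope, and then return to the parameter value zero. This is the "Bellman function with a parameter" method of Nazarov, Pisier, Treil and Volberg (2002) and Culiuc and Treil (2019). There the return uses rational functions of bounded degree. Here no bound on the degree is available. Lemma 1 replaces it by a local approximate identity, whose error is controlled by the roughness penalty.

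**1.8 Notation.** The space $W_k$ consists of all $g:\mathbb R\to\mathbb R$ with locally absolutely continuous $g^{(k-1)}$ and $J_k^2(g)=\int_{\mathbb R}|g^{(k)}|^2dx<\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and set

$$[g,h]=\int g^{(k)}h^{(k)}dx,\qquad \|g\|_{(\lambda)}^2=\|g\|^2+\lambda J_k^2(g).$$

Further, $\mathcal P$ is the space of polynomials of degree less than $k$, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$, and $T_L$ is truncation to $[-L,L]$. Logarithms are natural. Constants $C$ depend only on $k$. Constants $c$ may also depend on the distribution and other fixed quantities, but not on $n$, $\lambda$ or $x$.

**1.9 Outline.** Section 2 defines the estimates and Section 3 states the results. The maximal inequality is proved in Sections 4 and 5, and the statistical results in Sections 6 to 8. The appendix contains bounds on the leverage.

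## 2 Definition of the estimate

For $k\in\mathbb N$ and $\lambda>0$, the smoothing spline $\tilde m_{n,\lambda}=\tilde m_{n,(k,\lambda)}$ minimizes

$$\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2+\lambda J_k^2(g)\qquad(g\in W_k).$$

It is unique once there are $k$ distinct design points; otherwise take any measurable choice. A minimizer is a polynomial on each side of $[0,1]$, so integrating the penalty over $\mathbb R$ or over $[0,1]$ gives the same estimate. For $f\in L_2(\mu)$, the population version $S_\lambda f$ minimizes

$$\|f-g\|^2+\lambda J_k^2(g)\qquad(g\in W_k).$$

Suppose $|Y|\le L$, and fix $K_{max}\in\mathbb N$ and $c_1>0$. Kohler (2000), whose $\lambda^2$ is our $\lambda$, chooses $(k^*,\lambda^*)$ by minimizing

$$H_n(k,\lambda)=\frac1n\sum_{i=1}^n|T_L\tilde m_{n,(k,\lambda)}(X_i)-Y_i|^2+\lambda\big(1+J_k^2(\tilde m_{n,(k,\lambda)})+\|\tilde m_{n,(k,\lambda)}\|_\infty^2\big)+\frac{c_1}{n\lambda^{1/(2k)}}$$

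over $1\le k\le K_{max}$ and $\lambda\in\{2^l:l\in\mathbb Z,\ |l|\le\lceil\log n\rceil\}$. His estimate is $m_n=T_L\tilde m_{n,(k^*,\lambda^*)}$.

## 3 Main results

**Theorem 1** *For each $k\in\mathbb N$ there is a constant $C_k$ such that*

$$\int\sup_{\lambda>0}|S_\lambda f(x)|^2\mu(dx)\le C_k\|f\|^2$$

*for every probability measure $\mu$ on $[0,1]$ and every $f\in L_2(\mu)$. Moreover, $\int\sup_{\lambda\le\epsilon}|S_\lambda f-f|^2d\mu\to0$ as $\epsilon\to0$. In particular, $S_\lambda f\to f$ $\mu$-almost everywhere as $\lambda\to0$.*

**Theorem 2** *Let $k\in\mathbb N$, $X\in[0,1]$ a.s. and $EY^2<\infty$. Set*

$$R_\epsilon(x)=\sup\Big\{|\tilde m_{n,\lambda}(x)-m(x)|\ :\ n\ge2,\ \frac{(\log n)^2}{n}\le\lambda\le\epsilon\Big\}.$$

*Then with probability one, as $\epsilon\to0$,*

$$\int R_\epsilon^2\,d\mu\to0\qquad\text{and}\qquad R_\epsilon(x)\to0\ \text{ for }\mu\text{-almost all }x.$$

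Thus $\tilde m_{n,\lambda_n}$ satisfies (1) whenever $(\log n)^2/n\le\lambda_n\to0$, however $\lambda_n$ depends on the data and on $x$.

**Corollary 1** *The adaptive estimate $m_n$ of Section 2 satisfies (1) for every distribution with $X\in[0,1]$ and $|Y|\le L$ a.s.*

**Theorem 3** *Let $X\in[0,1]$ and $|Y|\le L$ a.s., and let $m$ have a version in $W_k$. Let $\lambda_n$ be deterministic, with $\lambda_nn^{2k/(2k+1)}$ bounded away from zero and infinity. Then there is a function $G\in L_1(\mu)$ such that, for $\mu$-almost all $x$ and all $n$,*

$$E|T_L\tilde m_{n,\lambda_n}(x)-m(x)|^2\le G(x)\,n^{-2k/(2k+1)}.$$

**Theorem 4** *Let $k\ge2$, and let $\lambda_n\to0$ be any deterministic positive sequence. There is a distribution with $X\in[0,1]$, $Y=m(X)$ and $E|Y|^p<\infty$ for all $0<p<2$ such that, with probability one,*

$$\limsup_{n\to\infty}|\tilde m_{n,\lambda_n}(x)-m(x)|=\infty\quad\text{for }\mu\text{-almost all }x.$$

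**Remark 1.** Applied to the empirical measure, Theorem 1 gives

$$\sum_{i=1}^n\sup_{\lambda>0}|\tilde m_{n,\lambda}(X_i)|^2\le C_k\sum_{i=1}^nY_i^2$$

for every data set. So a matrix whose rows are taken from spline hat matrices, with a different $\lambda$ in each row, has spectral norm at most $\sqrt{C_k}$.

**Remark 2.** For $k\ge2$ there is no analogue of Theorem 1 in $L_p(\mu)$, $p\ne2$, even without the supremum. For $p<2$ this follows from the first step in Section 8 by letting $\lambda\to\infty$. For $p>2$ it follows by duality.

**Remark 3.** At a prescribed point, the minimax squared error over a Sobolev ball has the slower order $n^{-(2k-1)/(2k)}$ (cf. Donoho and Low (1992)). By Theorem 3, for a fixed distribution this slower rate occurs only on a null set.

**Remark 4.** We do not claim that the lower bound on $\lambda$ in Theorem 2 is necessary. Theorem 3 is not adaptive, and $G$ depends on the distribution. Our proof of Theorem 1 uses the dimension one, and we do not know whether the result extends to thin plate splines.

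## 4 Proof of Theorem 1

Suppose first that $\mu$ has fewer than $k$ support points. Then polynomial interpolation gives $S_\lambda f=f$ $\mu$-a.e., and at an observed point the estimate is the average of the responses there. Theorems 1 to 3 are elementary in this case. In their proofs we therefore assume that $\mu$ has at least $k$ support points.

Then $\|\cdot\|$ is a norm on $\mathcal P$. On $[0,1]$, a function $g\in W_k$ differs from its Taylor polynomial at zero by at most $J_k(g)$. Hence $(W_k,\|\cdot\|_{(\lambda)})$ is a Hilbert space, and

$$\|g\|_\infty^2\le c\lambda^{-1}\|g\|_{(\lambda)}^2\qquad(0<\lambda\le1).\tag{2}$$

Its embedding into $L_2(\mu)$ is compact with dense range. By the spectral theorem there are an orthonormal basis $(\phi_i)$ of $L_2(\mu)$ with $\phi_i\in W_k$, and numbers $a_i\ge0$, such that

$$[\phi_i,g]=a_i\langle\phi_i,g\rangle\quad(g\in W_k),\qquad S_\lambda f=\sum_i\frac{\langle f,\phi_i\rangle}{1+\lambda a_i}\,\phi_i.\tag{3}$$

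This is the basis of Demmler and Reinsch (1975) for the measure $\mu$. The series and its derivative in $\lambda$ converge in $W_k$, hence uniformly on $[0,1]$.

The main tool is the following comparison of splines with different weights. It is proved in Section 5.

**Lemma 1** *Let $f\in L_2(\mu)$, $\lambda>0$, and let $F\subseteq[0,1]$ be a Borel set. For $s=0,1,\dots,k$, let $g_s\in W_k$ maximize*

$$2\langle f,g\rangle-\int(1+s1_F)g^2d\mu-\lambda J_k^2(g).\tag{4}$$

*Then for every Borel set $A$,*

$$\int_Ag_0^2\,d\mu\le C\sum_{s=1}^k\int_Ag_s^2\,d\mu+C\lambda\sum_{s=0}^kJ_k^2(g_s).$$

Note that $g_0=S_\lambda f$. Put $\lambda_j=2^{-j}$ and fix $N\in\mathbb N$. For $|j|\le N$, let $A_j$ be the set of points $x\in[0,1]$ at which $j$ is the first index attaining $\max_{|i|\le N}|S_{\lambda_i}f(x)|$. Put $F_j=\bigcup_{i=j}^NA_i$ and $F_{N+1}=\emptyset$.

Let $\Phi_{j,s}$ be the functional (4) with $(\lambda,F)=(\lambda_j,F_j)$, and let $g_{j,s}$ be its maximizer. Then $0\le\max\Phi_{j,s}\le\|f\|^2$, and

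$$\max\Phi_{j+1,s}\ge\Phi_{j+1,s}(g_{j,s})=\max\Phi_{j,s}+s\int_{A_j}g_{j,s}^2\,d\mu+\frac{\lambda_j}2J_k^2(g_{j,s}).$$

Summation over $j$ yields

$$\sum_{|j|\le N}\Big(s\int_{A_j}g_{j,s}^2\,d\mu+\frac{\lambda_j}2J_k^2(g_{j,s})\Big)\le\|f\|^2\qquad(s=0,\dots,k).$$

These sums control all terms on the right-hand side of Lemma 1. Therefore

$$\int\max_{|j|\le N}|S_{\lambda_j}f|^2d\mu=\sum_{|j|\le N}\int_{A_j}g_{j,0}^2\,d\mu\le C\|f\|^2,$$

and we may let $N\to\infty$.

The values between grid points are handled by the usual square function. For $\lambda_j\le\lambda\le2\lambda_j$, the Cauchy–Schwarz inequality gives

$$|S_\lambda f(x)-S_{\lambda_j}f(x)|^2\le\int_0^\infty|t\,\partial_tS_tf(x)|^2\frac{dt}t.$$

By (3), the $\mu$-integral of the right-hand side is at most $\|f\|^2\int_0^\infty u(1+u)^{-4}du=\|f\|^2/6$. This proves the maximal inequality.

The second assertion is clear when $f$ is a finite linear combination of the $\phi_i$. It extends to all $f$ by density and the maximal inequality. □

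## 5 Proof of Lemma 1

We first find intervals on which the functions $g_s$ behave like polynomials. For $z\in[0,1]$ and $r>0$ let

$$I=[z-r,z+r],\qquad\chi_I(x)=\Big(1-\frac{(x-z)^2}{r^2}\Big)_+^k,\qquad\|g\|_I^2=\int g^2\chi_I\,d\mu,$$

and define

$$d(z,r)=\min\{\|q\|_I^2:\ q\text{ monic of degree }k-1\}.$$

Moving a complex root of $q$ to the nearest point of an interval does not increase $|q|$ on that interval. So the minimum may be taken over roots in $[0,1]$, which shows that $d$ is continuous in $r$ and that $d\le1$. For the same reason there is a minimizer $q_I$ with all roots in $I$.

For $r\ge2$ we have $\chi_I\ge(3/4)^k$ on $[0,1]$. Since $\mu$ has at least $k$ support points, $d(z,r)$ is then bounded below by a positive constant depending only on $\mu$ and $k$. Consequently, for each $z$ there is an $r$ with

$$r\,d(z,r)=\lambda,\qquad r\le c\max\{1,\lambda\}.\tag{5}$$

We call the corresponding interval $I$ *critical*, and we put

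$$e_I(g)=\sqrt{\lambda/r}\int_I|g^{(k)}|\,dx.$$

**Lemma 2** *Let $I$ be critical and $g\in W_k$.*

*(a) For all $p\in\mathcal P$, $\ \sup_I|p|^2\le Cr^{2k-1}\lambda^{-1}\|p\|_I^2$.*

*(b) There is a $p\in\mathcal P$ with $|g-p|\le|q_I|\int_I|g^{(k)}|dx$ on $I$. In particular, $\|g-p\|_I\le e_I(g)$.*

*(c) For all $p\in\mathcal P$ we have $\chi_Ip\in W_k$ and $\lambda\,|[g,\chi_Ip]|\le Ce_I(g)\|p\|_I$.*

**Proof.** (a) Let $p\neq0$ have the complex roots $\zeta_1,\dots,\zeta_l$, and let $\zeta_i'$ be the point of $I$ nearest to $\zeta_i$. For $x\in I$ we have $|x-\zeta_i'|\le\min\{|x-\zeta_i|,2r\}$. Hence

$$|x-\zeta_i'|\,\sup_{y\in I}|y-\zeta_i|\le|x-\zeta_i'|\,(|x-\zeta_i|+2r)\le4r|x-\zeta_i|.$$

The monic polynomial $q(x)=(x-z)^{k-1-l}\prod_i(x-\zeta_i')$ thus satisfies $|q(x)|\sup_I|p|\le(4r)^{k-1}|p(x)|$ on $I$. Now use $\|q\|_I^2\ge\lambda/r$.

(b) Let $p_0$ be the Hermite interpolant of $g$ at the $k-1$ roots of $q_I$, with $p_0=0$ if $k=1$. For $x\in I$ there is a $\xi\in I$ with

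$$g(x)-p_0(x)=q_I(x)g^{(k-1)}(\xi)/(k-1)!.$$

Take $p=p_0+q_I\,g^{(k-1)}(z)/(k-1)!$ and recall that $\|q_I\|_I^2=\lambda/r$.

(c) The function $\chi_Ip$ vanishes to order $k$ at the endpoints of $I$, so it lies in $W_k$. On $I$ it is a polynomial of degree less than $3k$. Markov's inequality for polynomials and (a) give

$$\sup_I|(\chi_Ip)^{(k)}|\le Cr^{-k}\sup_I|p|\le C(\lambda r)^{-1/2}\|p\|_I,$$

which implies the claim. □

We now prove Lemma 1. Fix a critical interval $I$. By Lemma 2(a), $\mathcal P$ is a $k$-dimensional subspace of $L_2(\chi_I\mu)$. Let $\Pi$ be the orthogonal projection onto it, and define $Bp=\Pi(1_Fp)$ for $p\in\mathcal P$. The operator $B$ is symmetric, with eigenvalues $\beta_1,\dots,\beta_k\in[0,1]$.

The Euler equation of (4), tested with $\chi_Ip$, reads

$$\int\big((1+s1_F)g_s-f\big)\,p\,\chi_I\,d\mu=-\lambda[g_s,\chi_Ip]\qquad(p\in\mathcal P).$$

By Lemma 2(c) this gives $\|\Pi((1+s1_F)g_s)-\Pi f\|_I\le Ce_I(g_s)$. By Lemma 2(b), $\|g_s-\Pi g_s\|_I\le e_I(g_s)$. Together these yield

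$$\|(\mathrm{Id}+sB)\Pi g_s-\Pi f\|_I\le Ce_I(g_s).$$

Since $(\mathrm{Id}+sB)^{-1}$ is a contraction, it follows that

$$\|g_s-(\mathrm{Id}+sB)^{-1}\Pi f\|_I\le Ce_I(g_s)\qquad(s=0,\dots,k).\tag{6}$$

Consider the partial fraction expansion

$$k!\,\frac{\prod_{i=1}^k(t-\beta_i)}{\prod_{s=1}^k(1+st)}=1-\sum_{s=1}^k\frac{\gamma_s}{1+st}.$$

The coefficients $\gamma_s$ are fixed polynomials in $(\beta_1,\dots,\beta_k)\in[0,1]^k$, so $|\gamma_s|\le C$. The left-hand side vanishes on the spectrum of $B$. Hence $\mathrm{Id}=\sum_{s=1}^k\gamma_s(\mathrm{Id}+sB)^{-1}$, and (6) implies

$$\Big\|g_0-\sum_{s=1}^k\gamma_sg_s\Big\|_I\le C\sum_{s=0}^ke_I(g_s).\tag{7}$$

It remains to add up these local bounds. Write $I'$ and $I''$ for the intervals with the same center as $I$ and radii $r/2$ and $r/10$. By (5) and Vitali's covering lemma there is a countable family $\mathcal I$ of critical intervals such that

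$$\text{the }I''\text{ are disjoint and the }I'\text{ cover }[0,1]\qquad(I\in\mathcal I).\tag{8}$$

Let $u^*$ be the uncentered Hardy–Littlewood maximal function of $u=g^{(k)}$ with respect to Lebesgue measure. Then

$$\sum_{I\in\mathcal I}e_I^2(g)\le20\lambda\sum_{I\in\mathcal I}\int_{I''}(u^*)^2dx\le C\lambda J_k^2(g).\tag{9}$$

Partition $[0,1]$ into Borel sets $D_I\subseteq I'$. Since $\chi_I\ge(3/4)^k$ on $I'$, inequality (7) gives

$$\int_{A\cap D_I}g_0^2\,d\mu\le C\sum_{s=1}^k\int_{A\cap D_I}g_s^2\,d\mu+C\sum_{s=0}^ke_I^2(g_s).$$

Sum over $I\in\mathcal I$ and apply (9). □

## 6 Proofs of Theorem 2 and Corollary 1

The random design is controlled through the leverage

$$K_\lambda(x)=\sup\{g(x)^2:\ g\in W_k,\ \|g\|_{(\lambda)}\le1\}.$$

The following lemma is proved in the appendix.

**Lemma 3** *For $0<\lambda\le1$,*

$$\|K_\lambda\|_\infty\le c/\lambda\qquad\text{and}\qquad\int K_\lambda^2\,d\mu\le c/\lambda.$$

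*Moreover, $K^*=\sup_{0<\lambda\le1}\lambda^{1/(2k)}K_\lambda$ belongs to $L_1(\mu)$.*

**Coordinates.** Fix $\lambda_0\le1$ and put $\Psi(x)=(\phi_i(x)/\sqrt{1+\lambda_0a_i})_i$. These functions are orthonormal for $\|\cdot\|_{(\lambda_0)}$. Thus $|\Psi(x)|^2\le K_{\lambda_0}(x)$, where $|\cdot|$ is the norm of $\ell_2$. Define

$$\Sigma=\int\Psi\Psi^Td\mu,\qquad b=E\,Y\Psi(X),\qquad\Gamma_\lambda=\mathrm{diag}\Big(\frac{1+\lambda a_i}{1+\lambda_0a_i}\Big),$$

$$\xi_n=\frac1n\sum_{i=1}^nY_i\Psi(X_i)-b,\qquad\Delta_n=\frac1n\sum_{i=1}^n\Psi(X_i)\Psi(X_i)^T-\Sigma.$$

Then $\Sigma\le\mathrm{Id}$, $|b|\le\|m\|$ and $S_\lambda m=\Psi^T\Gamma_\lambda^{-1}b$. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, Lemma 3 gives

$$E|\xi_1|^2+E\|\Delta_1\|_{HS}^2\le c/\lambda_0.\tag{10}$$

Let $h\in W_k$ be orthogonal to all $\phi_i$ for $\|\cdot\|_{(\lambda_0)}$. By (3), $h$ vanishes on the support of $\mu$ and $[h,\phi_i]=0$ for all $i$. Adding such an $h\neq0$ to a function $\Psi^T\theta$ leaves the fit unchanged and increases the penalty. So almost surely $\tilde m_{n,\lambda}=\Psi^T\hat\theta$ for some $\hat\theta\in\ell_2$. If $\lambda_0\le\lambda\le2\lambda_0$ and $\|\Delta_n\|_{HS}\le1/2$, the normal equations give

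$$\hat\theta=(\Gamma_\lambda+\Delta_n)^{-1}(b+\xi_n),\qquad|\hat\theta|\le2(\|m\|+|\xi_n|),\tag{11}$$

and hence

$$\tilde m_{n,\lambda}(x)-S_\lambda m(x)=\Psi(x)^T\Gamma_\lambda^{-1}\xi_n-\big(\Delta_n\Gamma_\lambda^{-1}\Psi(x)\big)^T\hat\theta.\tag{12}$$

**Proof of Theorem 2.** For $l\ge1$ use these coordinates with $\lambda_0=2^{-l}$. Let $N_l$ be the smallest $n\ge2$ with $(\log n)^2/n\le2\lambda_0$. Then $N_l\ge2^ll^2/C$, so $\sum_l2^l/N_l<\infty$.

Averages $\bar Z_n$ of i.i.d. centered vectors in a Hilbert space form a reverse martingale. Doob's inequality therefore gives

$$E\sup_{n\ge N}|\bar Z_n|^2\le4E|\bar Z_1|^2/N.\tag{13}$$

By (10), (13) and the Borel–Cantelli lemma, almost surely

$$|\xi_n|\le1\ \text{ and }\ \|\Delta_n\|_{HS}\le1/2\qquad\text{for all large }l\text{ and all }n\ge N_l.\tag{14}$$

For a deterministic symmetric operator $U$ of norm at most one, put

$$V_n^U(x)=\big(\Psi(x)^TU\xi_n,\ \Delta_nU\Psi(x)\big)\in\mathbb R\times\ell_2.$$

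For fixed $x$ this is an average of i.i.d. centered vectors. Since $\Sigma\le\mathrm{Id}$, we have $\int|V_1^U|^2d\mu\le|\xi_1|^2+\|\Delta_1\|_{HS}^2$. Applying (13) at each $x$ and then (10), we obtain

$$E\int\sup_{n\ge N_l}|V_n^U|^2d\mu\le c\,2^l/N_l.$$

Next, $\Gamma_\lambda^{-1}=\mathrm{Id}+\lambda_0^{-1}\int_{\lambda_0}^\lambda U_t\,dt$, where

$$U_t=-\mathrm{diag}\big(\lambda_0a_i(1+\lambda_0a_i)/(1+ta_i)^2\big)$$

has norm at most one for $t\ge\lambda_0$. By linearity in $U$ and Minkowski's inequality, the function

$$Z_l(x)=\sup_{n\ge N_l}\ \sup_{\lambda_0\le\lambda\le2\lambda_0}\big|V_n^{\Gamma_\lambda^{-1}}(x)\big|$$

satisfies $E\int Z_l^2d\mu\le c\,2^l/N_l$. Thus $\sum_l\int Z_l^2d\mu<\infty$ almost surely.

By (11), (12) and (14), almost surely for all large $j$ and $\epsilon=2^{1-j}$,

$$R_\epsilon^2\le2\sup_{\lambda\le\epsilon}|S_\lambda m-m|^2+c\sum_{l\ge j}Z_l^2.$$

Theorem 1 now gives $\int R_\epsilon^2d\mu\to0$. Since $R_\epsilon$ is monotone in $\epsilon$, it also tends to zero $\mu$-almost everywhere. □

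**Proof of Corollary 1.** The smallest grid value is at least $n^{-\log2}/2$, which exceeds $(\log n)^2/n$ for large $n$. Truncation does not increase the error. By Theorem 2, applied to each $k\le K_{max}$, it suffices to show that $\lambda^*\to0$ a.s.

Put $\sigma^2=E|Y-m(X)|^2$. For $k=1$ the spline is bounded by $L$, because truncation increases neither the residuals nor $J_1$. Hence for each $g\in W_1$ and each fixed $\lambda=2^l$,

$$\limsup_n\min H_n\le\sigma^2+\|g-m\|^2+\lambda(1+J_1^2(g)+L^2)\quad a.s.$$

Letting first $\lambda\to0$ and then $g\to m$ in $L_2(\mu)$, we get $\limsup_n\min H_n\le\sigma^2$ a.s.

Suppose that $\lambda^*\ge\epsilon>0$ along a subsequence. Then the penalty confines the selected splines to a compact subset of $C[0,1]$, so a further subsequence converges uniformly to some $g$. The empirical distribution of $(X,Y)$ converges weakly almost surely, so the first term of $H_n$ tends to $E|T_Lg(X)-Y|^2\ge\sigma^2$. This gives $\limsup_n\min H_n\ge\sigma^2+\epsilon$, a contradiction. □

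## 7 Proof of Theorem 3

The squared error is at most $4L^2$, so we may assume $\lambda=\lambda_n\le1$. Use the coordinates of Section 6 with $\lambda_0=\lambda$, and put $\Omega_n=[\|\Delta_n\|_{HS}\le1/2]$.

For i.i.d. centered vectors in a Hilbert space, with norm at most $B$ and second moment at most $v$, Bernstein's inequality states that

$$P[|\bar Z_n|\ge t]\le2\exp\Big(-\frac{nt^2}{2v+2Bt/3}\Big)$$

(see Pinelis (1994), Theorem 3.4). By Lemma 3 it applies to $\Delta_n$ with $B,v\le c/\lambda$. Hence $P(\Omega_n^c)\le2e^{-n\lambda/c}$.

On $\Omega_n$, (11) gives

$$\tilde m_{n,\lambda}(x)-S_\lambda m(x)=w^T(\eta'+\eta''),\qquad w=(\mathrm{Id}+\Delta_n)^{-1}\Psi(x).$$

Here $\eta'=\frac1n\sum_i(Y_i-m(X_i))\Psi(X_i)$, and $\eta''$ is the centered average of the vectors $(m-S_\lambda m)(X_i)\Psi(X_i)$. Also $|w|^2\le4K_\lambda(x)$ on $\Omega_n$. Conditioning on the design, we find

$$E\big[(w^T\eta')^21_{\Omega_n}\big]\le\frac{L^2}nE\big[w^T(\Sigma+\Delta_n)w\,1_{\Omega_n}\big]\le\frac{6L^2K_\lambda(x)}n.$$

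The definition of $S_\lambda m$ gives $\|m-S_\lambda m\|^2\le\lambda J_k^2(m)$. With Lemma 3 this yields $E|\eta''|^2\le c/n$. Altogether, for $\mu$-almost all $x$,

$$E|T_L\tilde m_{n,\lambda}(x)-m(x)|^2\le\frac{cK^*(x)}{n\lambda^{1/(2k)}}+3\lambda\sup_{t>0}u_t(x)^2+8L^2e^{-n\lambda/c},\tag{15}$$

where $u_t=t^{-1/2}(m-S_tm)$.

The one-dimensional Sobolev inequality in the variable $\log t$ gives

$$\sup_{t>0}u_t(x)^2\le\int_0^\infty\big(2u_t(x)^2+|t\,\partial_tu_t(x)|^2\big)\frac{dt}t.$$

By (3), the coefficients of $u_t$ are $\sqrt{a_i}\langle m,\phi_i\rangle\,\omega(ta_i)$, with $\omega(s)=\sqrt s/(1+s)$. We have $|s\omega'(s)|\le\omega(s)$ and $\int_0^\infty\omega(s)^2ds/s=1$. Parseval's identity and Bessel's inequality for $[\cdot,\cdot]$ therefore yield

$$\int\sup_{t>0}u_t^2\,d\mu\le3\sum_ia_i\langle m,\phi_i\rangle^2\le3J_k^2(m).$$

So (15) implies the theorem with $G=c(1+K^*+\sup_tu_t^2)$, which is integrable by Lemma 3. □

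## 8 Proof of Theorem 4

**One cluster.** For $0<t\le1/k$, let $Z$ equal $1$ with probability $\pi=t^{2k-2}$, and let it otherwise be uniform on $\{0,t,\dots,(k-1)t\}$. Put $v_t(z)=t^{1-k}1_{\{z=1\}}$. Since $k\ge2$,

$$E|v_t(Z)|^p=t^{(k-1)(2-p)}\to0\qquad(t\to0,\ p<2).$$

Let $P_t\in\mathcal P$ minimize $E|P(Z)-v_t(Z)|^2$. With $P(z)=R(z/t)$, the criterion equals

$$\frac{1-\pi}k\sum_{i=0}^{k-1}R(i)^2+\big(1-t^{k-1}R(1/t)\big)^2.$$

As $t\to0$, $t^{k-1}R(1/t)$ tends to the coefficient of degree $k-1$ of $R$. That coefficient is $\sum_i\alpha_iR(i)$, with $\alpha_i=1/\prod_{j\ne i}(i-j)\ne0$. The limiting criterion is strictly convex and is minimized by $R(i)=k\alpha_i/(1+k\sum_j\alpha_j^2)$. Hence there is a $\gamma>0$ such that, for all small $t$,

$$|P_t(it)|\ge2\gamma\qquad(i=0,\dots,k-1).\tag{16}$$

**Several clusters.** Fix $t$, a number $a>0$ and a function $y$. Let $U$ be independent of $Z$ and take finitely many values. Define $w=w(n)$ by $\lambda_n=w^{2k-3/2}$. Let $\hat g_n$ be the smoothing spline with parameter $\lambda_n$ for the data

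$$(U_i+wZ_i,\ y(U_i)+av_t(Z_i))\qquad(i=1,\dots,n),$$

where the $(U_i,Z_i)$ are i.i.d. copies of $(U,Z)$. We claim that for all possible values $u$ and $z$,

$$\hat g_n(u+wz)\to y(u)+aP_t(z)\quad a.s.\tag{17}$$

The relative frequencies of the pairs $(u,z)$ converge almost surely to their positive probabilities. Comparison with $g=0$ shows that the fitted values and $\lambda_nJ_k^2(\hat g_n)$ stay bounded. On $[u,u+w]$, the spline therefore differs from its Taylor polynomial by at most $w^{k-1/2}J_k(\hat g_n)\le cw^{1/4}$. So every limit point of the vector of fitted values is given, for each $u$, by an element of $\mathcal P$ in the variable $z$.

On the other hand, join the polynomials $y(u)+aP_t((x-u)/w)$ by fixed smooth cutoff functions with disjoint supports. The resulting function $g$ satisfies $\lambda_nJ_k^2(g)\le c\lambda_nw^{2-2k}=cw^{1/2}\to0$. Comparison with $g$ shows that each limit point is the polynomial least squares fit on every cluster. This fit is unique, which proves (17).

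**Iteration.** We construct independent variables $Z^{(j)}$ as above, with parameters $t_j$ and $\pi_j=t_j^{2k-2}$, and set

$$X=\sum_{j\ge1}w_jZ^{(j)},\qquad Y=\sum_{j\ge1}j\,v_{t_j}(Z^{(j)}).$$

Write $X^{(j)}$ and $Y^{(j)}$ for the partial sums. Starting with $n_0=\delta_0=1$, we make the following choices at stage $j$.

1. Choose $t_j$ so small that (16) holds, $\pi_j\le2^{-j}/n_{j-1}$, and the $L_{2-1/j}$ norm of $jv_{t_j}(Z^{(j)})$ is at most $2^{-j}$.

2. Apply (17) with $U=X^{(j-1)}$, $y(U)=Y^{(j-1)}$ and $a=j$. Choose $n_j>n_{j-1}$ so large that $w_j=w(n_j)\le\delta_{j-1}/2$ and that the following holds with probability at least $1-2^{-j}$. A sample of size $n_j$ from $(X^{(j)},Y^{(j)})$ contains $k$ distinct design points, and its spline satisfies $|\hat g_{n_j}(u+w_jz)-y(u)|\ge\gamma j$ for all $u$ and all $z\ne1$.

3. Choose $0<\delta_j\le w_jt_j/2$ so small that, for each such sample, moving the design points and the evaluation point by at most $\delta_j$ changes the value of the spline by at most one.

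The third choice is possible because there are only finitely many samples, point evaluation on $W_k$ depends norm-continuously on the point, and $k$ distinct design points make the criterion coercive.

By construction $\sum_{i>j}w_i\le\delta_j<w_jt_j$. So $X\in[0,1]$, and both $X$ and its partial sums determine the variables $Z^{(j)}$ they contain. In particular $Y=m(X)$. The first choice gives $E|Y|^p<\infty$ for all $p<2$.

Since $n_j\sum_{i>j}\pi_i\le2^{-j}$, the first $n_j$ responses coincide with their $j$th partial sums with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, almost surely this event and the event in the second choice occur for all large $j$.

Also, $\mu$-almost every $x=\sum_jw_jz_j$ has $z_j\ne1$ for all large $j$. For such $x$ and large $j$, the value $y(u)$ at $u=\sum_{i<j}w_iz_i$ equals $m(x)$. The second and third choices then give

$$|\tilde m_{n_j,\lambda_{n_j}}(x)-m(x)|\ge\gamma j-1\to\infty.\qquad\square$$

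## Appendix

## A Proof of Lemma 3

The first bound is (2).

**The second bound.** Let $I$ be critical. Let $\kappa_I$ be the sum of the squares of an orthonormal basis of $(\mathcal P,\|\cdot\|_I)$. Then $p(x)^2\le\kappa_I(x)\|p\|_I^2$ for $p\in\mathcal P$, and $\int\kappa_I\chi_I\,d\mu=k$. By Lemma 2(a), $\kappa_I\le Cr^{2k-1}/\lambda$ on $I$.

If $\|g\|_{(\lambda)}\le1$, then $e_I(g)\le\sqrt2$. With $p$ from Lemma 2(b), we obtain on $I$

$$|g|\le|p|+|q_I|\int_I|g^{(k)}|dx\le\sqrt{\kappa_I}\,\big(\|p\|_I+e_I(g)\big)\le(1+2\sqrt2)\sqrt{\kappa_I}.$$

Hence $K_\lambda\le15\kappa_I$ on $I$, and $\int_{I'}K_\lambda^2d\mu\le Cr^{2k-1}/\lambda$. For $\lambda\le1$, the radii in the family (8) are bounded by (5). Their sum is bounded as well, because the $I''$ are disjoint. Summation over this family gives $\int K_\lambda^2d\mu\le c/\lambda$.

**Integrability of $K^*$.** Fix a power of two $M\ge8k$, and a number $\delta>0$ with

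$$4k\delta^2\le1\qquad\text{and}\qquad2\delta\le(1+M)^{1-k}.$$

Let $0<\rho\le1$. For a closed dyadic interval $Q\subseteq[0,1]$ of length $h$, let $B_Q$ be the set of all $x\in Q$ for which some $g\in W_k$ satisfies

$$g(x)=1,\qquad\int_Qg^2d\mu+\rho h^{2k}J_k^2(g)<\delta^2\rho h.\tag{18}$$

This set is open in $Q$. If (18) holds, the Taylor polynomial $p\in\mathcal P$ of $g$ at $x$ satisfies $p(x)=1$ and $|g-p|\le\delta$ on $Q$. We draw two conclusions.

*First, $\mu(B_Q)\le\rho h$.* Let $\nu$ be the restriction of $\mu$ to $B_Q$. Let $\kappa$ be the sum of the squares of a polynomial orthonormal basis of the image of $\mathcal P$ in $L_2(\nu)$. For $\nu$-almost every $x$, the corresponding $p$ gives

$$1=p(x)^2\le\kappa(x)\int p^2d\nu\le2\delta^2\kappa(x)\big(\rho h+\mu(B_Q)\big).$$

Integration with respect to $\nu$ yields $\mu(B_Q)\le2k\delta^2(\rho h+\mu(B_Q))$, and the claim follows.

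*Second, if $B_Q\ne\emptyset$, then after removing at most $M/2$ of the $M$ dyadic subintervals of length $h/M$, the union of the remaining ones has $\mu$-measure at most $\rho h$.* Take $x$, $g$ and $p$ as above. Remove the subintervals at distance less than $h/M$ from a complex root of $p$. There are at most $3(k-1)\le M/2$ of them. For $y$ in a remaining subinterval, every root $\zeta$ satisfies $|x-\zeta|\le(1+M)|y-\zeta|$. Hence $|p(y)|\ge(1+M)^{1-k}\ge2\delta$, and so $|g(y)|\ge\delta$. The claim now follows from (18).

Put $C_0=2(1+\log_2M)$ and fix $N$. We show by induction, from short intervals to long ones, that

$$\mu\Big(\bigcup\{B_{Q'}:\ Q'\subseteq Q,\ |Q'|\ge2^{-N}\}\Big)\le C_0\rho|Q|.$$

This is trivial for $|Q|<2^{-N}$. If $B_Q=\emptyset$, apply the induction hypothesis to the two halves of $Q$. Otherwise there are three contributions.

- The intervals $Q'$ longer than $h/M$ contribute at most $\rho h\log_2M$, by the first conclusion.
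- Those inside the remaining subintervals contribute at most $\rho h$, by the second conclusion.
- Those inside the removed subintervals contribute at most $C_0\rho h/2$, by the induction hypothesis.

The total is at most $C_0\rho h$. Letting $N\to\infty$, we see that $B=\bigcup_QB_Q$ satisfies $\mu(B)\le C_0\rho$.

Now let $x\in[0,1]\setminus B$. If $\lambda<\rho$, choose a dyadic $Q\ni x$ with $h\le(\lambda/\rho)^{1/(2k)}<2h$. Since (18) fails for every $g$, we get $K_\lambda(x)\le1/(\delta^2\rho h)$. If $\rho\le\lambda\le1$, we use $K_\lambda(x)\le c/\lambda$. In both cases

$$\lambda^{1/(2k)}K_\lambda(x)\le c\rho^{-(2k-1)/(2k)},$$

with $c$ independent of $\rho$. Thus $\mu\{K^*>t\}=O(t^{-2k/(2k-1)})$ as $t\to\infty$, and $K^*$ is integrable. □
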